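# Closed-form multifractal $\ell_r$ norm scaling for diagonal linear networks under label noise: there is no effective $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

For a two-layer diagonal linear network (DLN) that interpolates noisy sparse regression data with Gaussian design and $d=n^{\beta+o(1)}$, $\beta>1$, we determine how the whole family $\{\|\widehat w\|_r\}_{r\ge1}$ scales. Zhang and Louis (2025) describe this family by assigning an effective exponent $p_{\rm eff}(\alpha)$ to the initialization scale $\alpha$. We ask whether any such exponent exists. On a polynomially wide range of $\alpha$ none does, even if it may depend on the data. There the scaling exponent of the off-support weights is a parabola in $r$, which becomes a straight line beyond an explicit $r_c$. We identify four phases and give the leading constants in each. In one phase the high-order norms of these weights do not concentrate, and stable and Poisson–Dirichlet limits appear. The threshold $r_\star$ between growing and plateauing norms *increases* from $2\beta/(2\beta-1)$ to $2$ as $\alpha$ shrinks. The proof rests on an exact finite-sample formula for the law of the interpolator under a general separable convex bias.

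## 1 Introduction

It is common to picture the implicit bias of a DLN as a dial that moves from $\ell_2$ to $\ell_1$ as the initialization shrinks. Zhang and Louis (2025) turn this picture into a prediction about parameter norms. They study how $\|\widehat w_p\|_r$ scales for the minimum-$\ell_p$ interpolator, propose the plateau threshold $r_\star=2(p-1)$, and carry it over to DLNs empirically through a data-free calibration $\alpha\mapsto p_{\rm eff}(\alpha)$.

Looking at all $r$ at once raises a question that comes before any calibration: **does a trained DLN have the norm profile of any minimum-$\ell_p$ interpolator at all?** We answer it by computing the profile.

*Our contributions:*

1. **Closed-form laws for the norm family of a DLN** (Theorem 3.1). One number, $\Lambda=\sigma\sqrt n/(2\alpha^2d)$, selects one of four phases. We obtain exponents and leading constants, and the limit law where there is no concentration.
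2. **The plateau threshold, and the absence of an effective $p$** (Section 4). The threshold moves in the opposite direction to $2(p_{\rm eff}-1)$. In the two middle phases, every minimum-$\ell_p$ interpolator misses one of the network's norms by a power of $n$.
3. **An exact law for interpolators** (Theorem 3.2). For all $d>n\ge2$, the interpolator is a coordinatewise function of a vector whose law is an explicit tilt of the standard Gaussian. Events that are rare under the Gaussian remain rare, up to a polynomial factor that does not depend on the bias.

**Implications for practice.** The geometry of a DLN that fits noise cannot be read from $\alpha$ alone, since $\Lambda$ also involves $n$ and $\sigma$. A smaller initialization can make *more* norms diverge, which matters for any generalization proxy built on them.

## 2 Related work

**Minimum-$\ell_p$ interpolators.** Koehler et al. (2021) and Donhauser et al. (2022) bound the risk by Gaussian comparison. Kur and Bizeul (2026) and Barzilai and Shamir (2026) treat non-Gaussian designs. For basis pursuit, Wang et al. (2022) prove that the risk is $(1+o(1))\sigma^2/\log(d/n)$, and Kur and Pathak (2026) refine this. These works concern norms, whereas the DLN potential is not homogeneous.

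**Implicit regularization and DLNs.** Woodworth et al. (2020) identify the potential. Matt and Stöger (2025) give rates of convergence to the $\ell_1$ minimizer as $\alpha\to0$ for a fixed design. Nishiyama and Imaizumi (2025) use mean-field theory to describe the empirical law of the weights when $d\asymp n$. Pogodin et al. (2023) show in a linearized regime that mirror descent has Gaussian dual coordinates, and connect this to log-normal weights. We need the far tails of the weights in the nonlinear regime, which these results do not control.

The closest discussion is Appendix F of Zhang and Louis (2025). It suggests, without proof, a Lambert-$W$ scale and a Gaussian moment of the link. That suggestion anticipates the form of part (b) of Theorem 3.1. Parts (c)–(e) show where it breaks down.

**Proof techniques.** Describing an estimator as a proximal map of signal plus Gaussian noise is standard as an approximation (Bayati and Montanari, 2012; Miolane and Montanari, 2021; Han and Xu, 2023). Our vector $w^\star+\tau g$ is a variant of the debiased estimator (Bellec and Zhang, 2023). We obtain its exact law by the Kac–Rice method, which Maillard et al. (2020) and Asgari et al. (2025) apply to empirical risks at exponential precision. A determinantal tilt like ours appears in the facet law of Fleury (2012), used for basis pursuit by Kur and Pathak (2026). Freezing and its limit laws come from the random energy model (Derrida, 1981; Ruelle, 1987; Bovier et al., 2002). To our knowledge, Theorems 3.1 and 3.2 are new.

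## 3 Family of norm measures of the DLN interpolator

**Data and settings.** Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1)$ entries, and let $Y=Xw^\star+\xi$ with independent noise $\xi\sim\mathcal N(0,\sigma^2I_n)$. The target $w^\star$ is deterministic, with support $S$ of size $s$.

Train $w=u_+^{2}-u_-^{2}$ by gradient flow on the squared loss, starting from $u_\pm=\alpha\mathbf 1$. By Theorem 1 of Woodworth et al. (2020), an interpolating limit of the flow equals
$$\widehat w=\arg\min_{Xw=Y}Q_\alpha(w),\qquad Q_\alpha(w)=\sum_j\int_0^{w_j}\operatorname{arcsinh}\frac{x}{2\alpha^2}\,dx .$$
We study this minimizer. Write
$$\Delta=\widehat w-w^\star,\qquad h=\sqrt{\sigma^2+\|\Delta\|_2^2},\qquad B_r=\sum_{j\notin S}|\widehat w_j|^r .$$
Thus $h^2$ is the test error, and $B_r$ is the bulk part of $\|\widehat w\|_r^r$.

**Assumption A.** As $n\to\infty$, $d=n^{\beta+o(1)}$ with $\beta>1$, the noise level $\sigma>0$ is fixed, $\|w^\star\|_2=O(1)$, and $s\le n^{1-c}$ for some $c>0$.

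For random quantities, $o(1)$ and $\sim$ hold in probability, and "w.h.p." means with probability tending to one. We write $Z\sim\mathcal N(0,1)$ and $m_r=\mathbb E|Z|^r$. The standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$ are $\varphi$ and $\varphi_d$.

### 3.1 Main theorem

Parametrize the initialization by
$$\Lambda:=\frac{\sigma\sqrt n}{2\alpha^2d}=n^{\theta+o(1)},\qquad\text{so that}\quad\alpha^2=n^{-\nu+o(1)},\quad\nu=\theta+\beta-\tfrac12 .$$
Let $t_\star>0$ solve $t_\star e^{t_\star^2/2}=\Lambda$. Put $\theta_1=(\sqrt\beta-1)^2$ and
$$P(r)=\beta-\nu r+\theta r^2,\qquad
\mu=\begin{cases}\dfrac{\theta+\beta-1}{2\theta},&0<\theta<\beta-1,\\[6pt]\dfrac{2(\beta-1)}{\theta+\beta-1},&\theta>\beta-1.\end{cases}$$
For $0<\theta<\beta-1$, let $r_c=\min\{\sqrt{\beta/\theta},\,\mu\}>1$. The first entry is the smaller one exactly when $\theta<\theta_1$.

**Theorem 3.1 ($\ell_r$ scaling of the DLN interpolator).** *Suppose Assumption A holds, $\theta\in\mathbb R\setminus\{0,\theta_1,\beta-1\}$, and $r\in[1,\infty)$ is fixed. Then w.h.p. $h=O(1)$ and*
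$$\|\Delta_S\|_\infty=O\big(n^{-1/2}\max\{1,\Lambda^{-1}\}\log n\big).\tag{1}$$
*Moreover $B_r=n^{\zeta(r)+o(1)}$, where*
$$\zeta(r)=\begin{cases}\beta-(\beta-\frac12)r,&\theta<0,\\ P(r),&0<\theta<\beta-1,\ \ r\le r_c,\\ P(r_c)+P'(r_c)(r-r_c),&0<\theta<\beta-1,\ \ r>r_c,\\ 1-r/2,&\theta>\beta-1.\end{cases}\tag{2}$$
*The leading terms are as follows.*

**(a) Linear phase ($\theta<0$):** $\quad B_r\sim m_r\,d\,(h\sqrt n/d)^r$.

**(b) Log-normal branch ($0<\theta<\beta-1$, $r<r_c$):** $\quad B_r\sim2d\,\alpha^{2r}(\Lambda/t_\star)^{r^2}$.

**(c) Frozen phase ($0<\theta<\theta_1$, $r>r_c$):** *Define $z_d$ by $\mathbb P(|Z|>z_d)=1/d$, and let $\Pi_1<\Pi_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. Then*
$$\frac{B_r}{(\alpha^2e^{t_\star z_d})^r}\ \xrightarrow{\ \rm law\ }\ \sum_i\Pi_i^{-r/r_c},$$
*a positive stable variable of index $r_c/r$. The ranked shares $|\widehat w_j|^r/B_r$, $j\notin S$, converge to the Poisson–Dirichlet law $\mathrm{PD}(r_c/r,0)$.*

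**(d) Capped phase ($\theta_1<\theta<\beta-1$, $r>r_c=\mu$):** *With $\gamma_\star=\sigma/(t_\star\sqrt n)$ and $b_\star=\log(\gamma_\star/\alpha^2)$,*
$$B_r\sim r\,\Gamma(r-\mu)\,\mu^{\mu-r-1}\,\frac{2d}{t_\star}\,\varphi(b_\star/t_\star)\,\gamma_\star^r .$$

**(e) Rich phase ($\theta>\beta-1$):**
$$B_r\sim\frac{r\,\Gamma(r-\mu)}{\Gamma(1-\mu)}\;n\left(\frac{\sigma^2}{2n\log(d/n)}\right)^{r/2}.$$

*Proof sketch.* The bulk weights are a scalar function of nearly independent Gaussians. This function is linear near zero, then exponential, and linear again once a weight reaches size about $n^{-1/2}$. A single degrees-of-freedom equation fixes its scale. The exponential stretch gives the parabola. As $r$ grows, the dominant coordinates move outward until they reach either the largest of the $d$ Gaussians (freezing) or the final linear stretch (capping). The complete proof is in Appendix A.

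### 3.2 Dual viewpoint: an exact law

A *link* is an odd, strictly increasing $C^1$ bijection $\psi$ of $\mathbb R$. In this subsection, $\widehat w$ minimizes $\sum_jV(w_j)$ subject to $Xw=Y$, where $V(w)=\int_0^w\psi^{-1}$. The KKT condition is $\widehat w=\psi(X^\top\lambda)$. The DLN has $\psi=2\alpha^2\sinh$, and the $\ell_p$ bias with $p\in(1,2]$ has $\psi(x)=\operatorname{sgn}(x)|x|^{1/(p-1)}$.

Draw $\rho\sim\chi_{n-1}$ independently of the data, and set
$$t=\|\lambda\|_2,\quad y=\frac{X^\top\lambda}{t},\quad\tau=\frac h\rho,\quad g=y+\frac\Delta\tau,\quad g_0=\frac{\langle y,\Delta\rangle}\sigma-\frac\sigma\tau .$$
The triple $(g,t,\tau)$ determines $y$, $\widehat w$ and $g_0$, through the scalar equations
$$\tau y_j+\psi(ty_j)=w_j^\star+\tau g_j,\qquad\widehat w_j=\psi(ty_j).\tag{3}$$
Put $L_j=(t/\tau)\psi'(ty_j)$ and $\pi_j=L_j/(1+L_j)$. For $T\subset[d]$, put
$$A_T=\|y_T\|_2^2-h^{-2}\big(\|y_T\|_2^2\|\Delta_T\|_2^2-\langle y_T,\Delta_T\rangle^2\big).$$

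**Theorem 3.2 (Exact law).** *For every link, $d>n\ge2$, $\sigma>0$ and $w^\star\in\mathbb R^d$, the triple $(g,t,\tau)$ has density*
$$\frac{2(n-1)}{\sigma t}\,\varphi_d(g)\,\varphi(g_0)\,J,\qquad J=\sum_{|T|=n}A_T\prod_{j\in T}\pi_j\prod_{j\notin T}(1-\pi_j).\tag{4}$$
*Consequently, let $G\sim\mathcal N(0,I_d)$. For every Borel set $E\subset\mathbb R^d$, $x\ge0$ and $0<\tau_0<\tau_1$,*
$$\mathbb P\big(g\in E,\ |g_0|\ge x,\ \tau_0\le\tau\le\tau_1\big)\le\frac{n\tau_1}{\sigma}\,\varphi(x)\;\mathbb E\Big[\Big(\|G\|_2+\frac{\|w^\star\|_2}{\tau_0}\Big)^2;\ G\in E\Big].\tag{5}$$

The right side of (5) does not involve $\psi$, and $E$ needs no regularity. This lets us treat statistics that are far from Lipschitz.

For $j\notin S$, equation (3) reads $\widehat w_j=\tau f(g_j)$, where $f$ is defined by $\tau f(x)=\psi\big(t(x-f(x))\big)$. This function is odd and $C^1$, with $0\le f'<1$. Below, expectations over $Z$ hold $(t,\tau)$ fixed.

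**Proposition 3.3 (Entrywise description).** *Under Assumption A, for any sequence of links and any fixed $r\ge1$, w.h.p.:*

1. $h=O(1)$, $\ \tau\sim h/\sqrt n$, $\ \|g\|_\infty\le\log n$, *and* $\ \mathbb Ef'(Z)\sim n/d$.
2. $B_r=\tau^r\big[(1+o(1))\,d\,\mathbb E|f(Z)|^r+O(\log^{r+4}n)\big]$.
3. $B_2\le(1+o(1))\,h^2/\log(d/n)$.
4. *The i.i.d. standard Gaussians $Z_j=\langle X_{:,j},\xi\rangle/\|\xi\|_2$ satisfy*
$$\max_{j\notin S}|g_j-Z_j|=O\big(\|\Delta\|_2\sqrt{\log n}+n^{-1/2}\log^2n\big).$$

When the risk is small, this justifies the dual-ray picture of Zhang and Louis after two changes. The ray points along the noise $\xi$ rather than $Y$, and the link is replaced by $f$.

## 4 Corollaries for canonical targets

We keep the hypotheses of Theorem 3.1. In every phase, $\zeta(1)=\frac12$ and $\zeta'\le-\frac12$. In the middle phases the latter follows from $P'(\mu)=-\frac12$ and $r_c\le\mu$.

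### 4.1 Single spike

**Corollary 4.1.** *Let $w^\star=e_1$ and $\theta>-\frac12$. Then $\|\widehat w\|_r\to1$ for $r>r_\star$, and $\|\widehat w\|_r=n^{\zeta(r)/r+o(1)}\to\infty$ for $1\le r<r_\star$, where*
$$r_\star=\begin{cases}2\beta/(2\beta-1),&\theta<0,\\ 2\beta\big/\big(\nu+\sqrt{\nu^2-4\beta\theta}\big),&0<\theta<\beta-1,\ \ P(r_c)\le0,\\ 2-(\beta-1-\theta)^2/(2\theta),&0<\theta<\beta-1,\ \ P(r_c)>0,\\ 2,&\theta>\beta-1.\end{cases}$$
*The threshold is strictly increasing in $\theta$ on $(0,\beta-1)$.*

*Proof.* By (1), $\widehat w_1\to1$, so $r_\star$ is the unique zero of $\zeta$. In the frozen phase, the tangent line in (2) is $r(2\sqrt{\beta\theta}-\nu)$, which is negative. In the capped phase, it is $1-r/2-(\beta-1-\theta)^2/(4\theta)$. Solving gives the formula. For fixed $r>1$, both lines and $P(r)$ are strictly increasing in $\theta$, and $\zeta(r)$ is continuous in $\theta$. ∎

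**Interpretation.** If $\alpha^2\sqrt d\to0$, the log-log slope of $Q_\alpha$ on flat $k$-sparse unit vectors tends to $\frac12$, uniformly in $k\le d$. The calibration of Zhang and Louis then returns $p_{\rm eff}\to1$, and the rule $r_\star=2(p_{\rm eff}-1)$ predicts that every norm plateaus. For $d=n^2$ and $\alpha=1/n$, the true threshold is $7/4$.

### 4.2 Flat support

**Corollary 4.2.** *Let $w^\star$ have $s=n^{\varsigma+o(1)}$ entries equal to $\pm s^{-1/2}$, where $0\le\varsigma<1$, and let $\theta>-(1-\varsigma)/2$. The equation $\zeta(r)=\varsigma(1-r/2)$ has a unique root in $(1,2]$. The ratio $\|\widehat w\|_r/\|w^\star\|_r$ tends to $1$ above this root and grows polynomially below it.*

*Proof.* By (1), $\|\Delta_S\|_\infty=o(s^{-1/2})$, so $\|\widehat w\|_r^r=(1+o(1))s^{1-r/2}+B_r$. The function $\zeta(r)-\varsigma(1-r/2)$ is strictly decreasing, positive at $1$, and nonpositive at $2$. ∎

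**Comparison across targets.** A larger support lowers the threshold, except in the rich phase, where it stays at $2$.

### 4.3 Comparison with explicit minimum-$\ell_p$ bias

Let $\widehat w_p$ be the minimum-$\ell_p$ interpolator of the same data.

**Corollary 4.3 (No effective $p$).** *Let $0<\theta<\beta-1$ and $\theta\ne\theta_1$. For every $\delta>0$ there is $c>0$ such that, w.h.p.,*
$$\inf_{p\in(1,2]}\ \max_{r\in[1,1+\delta]}\ \left|\log\frac{\|\widehat w_p\|_r}{\|\widehat w\|_r}\right|\ \ge\ c\log n .$$

The proof is in Appendix A.3.

**Interpretation.** The infimum is inside the event, so $p$ may be tuned after seeing the data. Even the rich phase is not basis pursuit. Part (e) at $r=2$, together with (1), gives
$$\|\widehat w-w^\star\|_2^2\sim(1-\mu)\,\frac{\sigma^2}{\log(d/n)} .$$
Since $\mu\in(0,1)$, this is a constant factor below the basis pursuit risk of Wang et al. (2022).

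## 5 Conclusion and discussion

Between the linear and rich phases, a DLN that fits noise has a curved norm spectrum which no $\ell_p$ bias reproduces.

**Intuition behind the regime transitions.** At fixed $(d,\alpha)$, the bulk turns nonlinear near $n=(\alpha^2d/\sigma)^2$ and rich near $n=(\alpha^2d^2/\sigma)^{2/3}$. Up to logarithms, its norm grows like $n^{1/2}$ in the linear phase, like $n^{r/2}$ on the log-normal branch, and like $n^{1/r-1/2}$ in the rich phase.

**Relation to the threshold $2(p-1)$.** We do not use the main theorem of Zhang and Louis, whose plateau branch needs a restriction on the noise. Every interpolator satisfies $\|\xi\|_2^2\le\|X^\top\xi\|_\infty\|w-w^\star\|_1$, so w.h.p. $\|w-w^\star\|_1\gtrsim\sigma\sqrt{n/\log d}$. For $w^\star=e_1$ and fixed $\sigma>0$, the $\ell_1$ norm therefore cannot plateau, even when $1>2(p-1)$.

**Scope and limitations.** We assume Gaussian design, depth two, positive noise and the gradient-flow limit. The three critical values of $\theta$ are excluded, and at $r=r_c$ we give only the exponent. Theorem 3.1 is asymptotic, its errors may decay slowly, and we ran no experiments.

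**Future directions.** Natural next cases are the critical windows, deeper networks, and heavy-tailed features, which should change the freezing point.

## Appendix A. The DLN interpolator with $s$-sparse ground truth

### A.1 Key lemmas and proof outline

**Roadmap.** We first prove the exact law and deduce Proposition 3.3. Two scalar lemmas then supply the Gaussian computations needed for Theorem 3.1. Constants $c,C>0$ may change from line to line.

#### A.1.1 Dual problem and exact law

For $v\in\mathbb R^d$ and $\lambda\ne0$, set $\Delta=\psi(v)-w^\star$, $t=\|\lambda\|_2$ and $y=v/t$, and define $h$ as before. Let
$$\Sigma=I_d-\Delta\Delta^\top/h^2,\qquad D=\det\big(X\operatorname{diag}(\psi'(v))X^\top\big).$$
Fix an orthonormal basis of $\mathbb R^n$ that starts with $\lambda/t$. Let $\mathbb Q$ be the law of a matrix whose rows in this basis are $y$, followed by $n-1$ independent $\mathcal N(0,\Sigma)$ vectors.

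**Lemma A.1 (Law of the KKT pair).** *The optimal pair $(v,\lambda)=(X^\top\lambda,\lambda)$ has density*
$$(2\pi h^2)^{-n/2}\cdot\frac{h}{\sigma t^d}\,\varphi_d(y)\,e^{-\langle y,\Delta\rangle^2/(2\sigma^2)}\cdot\mathbb E_{\mathbb Q}D .\tag{6}$$
*Given this pair, $X$ has law $D\,d\mathbb Q/\mathbb E_{\mathbb Q}D$.*

*Proof.* Define $\mathcal K(v,\lambda)=(v-X^\top\lambda,\ X\psi(v)-Y)$. Its Jacobian determinant is $D\ge0$, and the optimal pair is its zero. Let $\Psi'=\psi$. Then $\mathcal K(v,\lambda)=(z,z')$ exactly when $v=z+X^\top\lambda$ and $\lambda$ is a critical point of
$$\sum_j\Psi\big(z_j+\langle X_{:,j},\lambda\rangle\big)-\langle Y+z',\lambda\rangle .$$
Almost surely $X$ has rank $n$, so this function is strictly convex and superlinear. Hence $\mathcal K$ is a $C^1$ bijection of $\mathbb R^{d+n}$. Its inverse is continuous by invariance of domain.

Let $H(v,\lambda,X)\ge0$ be continuous, with compact support in $\{\lambda\ne0\}$. Let $k_\varepsilon$ be the uniform density on the $\varepsilon$-ball about $0$. Changing variables gives
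$$\int H(\mathcal K^{-1}(x),X)\,k_\varepsilon(x)\,dx=\iint H(v,\lambda,X)\,k_\varepsilon(\mathcal K(v,\lambda))\,D\,dv\,d\lambda .$$
Take expectations and let $\varepsilon\to0$. The left side tends to $\mathbb EH(\mathcal K^{-1}(0),X)$ by bounded convergence.

For fixed $(v,\lambda)$ with $\lambda\ne0$, the pair $(X,\mathcal K(v,\lambda))$ is jointly Gaussian. Since $\sigma>0$, $\mathcal K(v,\lambda)$ has a density $p_{v,\lambda}$. By Gaussian regression, $p_{v,\lambda}(x)\,\mathbb E[HD\mid\mathcal K(v,\lambda)=x]$ is jointly continuous in $(v,\lambda,x)$. The right side therefore tends to
$$\iint p_{v,\lambda}(0)\,\mathbb E[HD\mid\mathcal K(v,\lambda)=0]\,dv\,d\lambda .$$

It remains to condition. The vector $X\Delta-\xi$ is $\mathcal N(0,h^2I_n)$, and its density at $0$ is the first factor of (6). Given that it vanishes, the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, so $X^\top\lambda\sim\mathcal N(0,t^2\Sigma)$. Since $\det\Sigma=\sigma^2/h^2$ and $\Sigma^{-1}=I+\Delta\Delta^\top/\sigma^2$, its density at $v$ is the second factor. Conditioning further on $X^\top\lambda=v$ gives $\mathbb Q$. ∎

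**Lemma A.2 (Moments of the Jacobian).**
$$\mathbb E_{\mathbb Q}D=(n-1)!\sum_{|T|=n}A_T\prod_{j\in T}\psi'(v_j),\qquad(\mathbb E_{\mathbb Q}D^2)^{1/2}\le n\,\mathbb E_{\mathbb Q}D .$$

*Proof.* By Cauchy–Binet, $D=\sum_{|T|=n}\det(X_{:,T})^2\prod_{j\in T}\psi'(v_j)$. Let $\Sigma_T$ be the principal submatrix of $\Sigma$ on $T$. Apply Gram–Schmidt to the rows of $X_{:,T}\Sigma_T^{-1/2}$. This shows that $\det(X_{:,T})^2$ has the law of
$$\det(\Sigma_T)\,y_T^\top\Sigma_T^{-1}y_T\prod_{k=1}^{n-1}\chi_k^2=A_T\prod_{k=1}^{n-1}\chi^2_k,$$
with independent factors. Its mean is $(n-1)!A_T$. Its second moment is $\prod_{k<n}\frac{k+2}{k}=\frac{n(n+1)}2\le n^2$ times its squared mean. Minkowski's inequality completes the proof. ∎

**Proof of Theorem 3.2.** Let $c_k=2^{1-k/2}/\Gamma(k/2)$. In (6), integrate out the direction of $\lambda$ and substitute $v=ty$. Then $(y,t)$ has density
$$c_n\sigma^{-1}(t/h)^{n-1}\varphi_d(y)\,e^{-\langle y,\Delta\rangle^2/(2\sigma^2)}\,\mathbb E_{\mathbb Q}D .$$
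Given $(y,t)$, the variable $\tau=h/\rho$ has density $c_{n-1}\tau^{-1}(h/\tau)^{n-1}e^{-h^2/(2\tau^2)}$. Multiply the two densities and use
$$\|y\|_2^2+\frac{\langle y,\Delta\rangle^2}{\sigma^2}+\frac{h^2}{\tau^2}=\|g\|_2^2+g_0^2,\qquad\Big(\frac t\tau\Big)^n\mathbb E_{\mathbb Q}D=(n-1)!\,J\prod_j(1+L_j).$$
The first identity holds because the cross terms cancel. The second is Lemma A.2.

At fixed $(t,\tau)$, the map $y\mapsto g$ is a diffeomorphism with Jacobian $\prod_j(1+L_j)$. The duplication formula gives $\sqrt{2\pi}\,c_nc_{n-1}(n-1)!=2(n-1)$. This proves (4).

For (5), the bound $A_T\le\|y_T\|_2^2$ gives $J\le\sum_j\pi_jy_j^2$. Differentiating (3) at fixed $(g,\tau)$ gives $t\,\partial_ty_j=-\pi_jy_j$. Hence
$$J/t\le-\tfrac12\,\partial_t\|y\|_2^2 .$$
Equation (3) also gives $|y_j|\le|g_j+w^\star_j/\tau|$, so $\int_0^\infty J\,dt/t\le\frac12\|g+w^\star/\tau\|_2^2$. Now bound $\varphi(g_0)$ by $\varphi(x)$ in (4), and integrate over $t$, $\tau$ and $g$ in that order. ∎

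#### A.1.2 Concentration: proof of Proposition 3.3

**A polynomial range for $\tau$.** W.h.p., both $\rho^2$ and $\|\xi\|_2^2/\sigma^2$ equal $n+O(\sqrt n\log n)$. Also w.h.p., the minimum-$\ell_2$ interpolator has norm $O(\sqrt{n/d})\le1$. Comparing with it and using convexity gives $V(\|\widehat w\|_\infty)\le dV(1)\le V(d)$. Hence $\|\widehat w\|_\infty\le d$, and so $\sigma/(2\sqrt n)\le\tau\le d^2$.

**Tail counts.** Let $N(x)=\#\{j\notin S:|g_j|>x\}$ and $\bar N(x)=(d-s)\mathbb P(|Z|>x)$. Consider the event
$$\|g\|_\infty\le\log n,\qquad|N(x)-\bar N(x)|\le\frac{\bar N(x)}{\log n}+\log^4n\quad\text{for all }x\ge0.\tag{7}$$
For a standard Gaussian vector, (7) fails with probability at most $e^{-c\log^2n}$. To see this, apply Bernstein's inequality with deviation $\bar N/\log n+\frac12\log^4n$ at the points where $\bar N$ is an integer, and use monotonicity between them.

By (5) and Cauchy–Schwarz, (7) holds w.h.p. for our $g$. By (5) again, $|g_0|\le\log n$ w.h.p. Integrating (7) against $dF$ gives
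$$\sum_{j\notin S}F(|g_j|)=(1+o(1))\,d\,\mathbb EF(|Z|)+O(\log^{k+4}n).\tag{8}$$
For fixed $k$, this holds uniformly over continuous nondecreasing $F$ with $0\le F(x)\le x^k$. The range $x>\log n$ contributes $o(1)$. Uniformity allows $F$ to depend on $(t,\tau)$, and $F=f^r$ gives item 2.

**Degrees of freedom.** The definitions give
$$\langle g,\Delta\rangle/\tau=\rho^2+\sigma g_0/\tau .$$
Since $\sigma/\tau\le\rho$, the right side is $(1+o(1))n$. The coordinates in $S$ contribute at most $\|g_S\|_2\,\rho=o(n)$ in absolute value. By (8) with $F(x)=xf(x)$, we get $d\,\mathbb E[Zf(Z)]\sim n$. Stein's identity then gives $\epsilon:=\mathbb Ef'(Z)\sim n/d$.

**Second moment.** Put $I(x)=\int_x^\infty f'(z)\,\mathbb P(Z>z)\,dz$. By Fubini,
$$\mathbb Ef(Z)^2=4\int_0^\infty f'(x)I(x)\,dx .$$
For $z>0$ we have $\mathbb P(Z>z)\le\min\{2,1/z\}\varphi(z)$, so $I(x)\le\min\{\epsilon,\varphi(x)/x^2\}$. Let $K^2=2\log(1/\epsilon)-4\log\log(1/\epsilon)$. Use the first bound for $x\le K$ and the second for $x>K$. For small $\epsilon$ this gives $I\le\varphi/K^2$, and therefore $\mathbb Ef(Z)^2\le2\epsilon/K^2$. Item 3 follows from item 2, since $n\tau^2\sim h^2$.

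For $j\in S$, equation (3) places $\widehat w_j$ between $0$ and $w_j^\star+\tau g_j$. So $\|\Delta_S\|_2^2\le\|w^\star\|_2^2+s\tau^2\log^2n$. Together with item 3, this gives $h^2\le\sigma^2+\|w^\star\|_2^2+o(h^2)$, which completes item 1.

**Entrywise comparison.** Interpolation means $\xi=X\Delta$. Define $R$ by
$$X^\top\xi=X^\top X\Delta=\langle y,\Delta\rangle\,y+(n-1)\frac{\sigma^2}{h^2}\,\Delta+R .$$
Note that $\Sigma\Delta=\sigma^2\Delta/h^2$. So under $\mathbb Q$, each $R_j$ is a sum of $n-1$ independent centered variables of subexponential norm $O(\|\Delta\|_2)$. For large $C$, Bernstein's inequality gives
$$\mathbb Q\big(\|R\|_\infty>C\|\Delta\|_2\sqrt{n\log n}\big)\le n^{-4}.$$
By Lemmas A.1 and A.2 and Cauchy–Schwarz, the true probability of this event is at most $1/n$.

Multiplying the $j$-th coordinate by $\tau/\sigma^2$ gives
$$\frac h\sigma\cdot\frac{\|\xi\|_2}{\sigma\rho}\,Z_j=\Big(1+\frac{\tau g_0}\sigma\Big)y_j+\frac{n-1}{\rho^2}\cdot\frac{\Delta_j}\tau+O\big(\|\Delta\|_2\sqrt{\log n}\big).$$
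The factors $\|\xi\|_2/(\sigma\rho)$, $1+\tau g_0/\sigma$ and $(n-1)/\rho^2$ are all $1+O(n^{-1/2}\log n)$. Also $h/\sigma=1+O(\|\Delta\|_2)$, and w.h.p. $\max_j|Z_j|=O(\sqrt{\log n})$. For $j\notin S$, the numbers $y_j$ and $\Delta_j$ have the same sign, so $|y_j|+|\Delta_j|/\tau=|g_j|\le\log n$. Item 4 follows. ∎

#### A.1.3 Scalar asymptotics

For $b\in\mathbb R$, define $\omega(x)$ by $\omega=2e^{-b}\sinh(x-\omega)$. It is odd and increasing. For $x\ge0$,
$$0\le\omega\le x,\qquad\omega e^\omega=e^{x-b}\big(1-e^{-2(x-\omega)}\big),\tag{9}$$
$$\omega'=\frac L{1+L},\qquad L=2e^{-b}\cosh(x-\omega)=\sqrt{\omega^2+4e^{-2b}}.\tag{10}$$

**Lemma A.3 (Moments of $\omega$).** *Let $t\to\infty$ and $b/t^2\to\mu\in(0,\infty)$. Take either $F(w)=w^r$ with $r\ge1$, or $F(w)=w/(1+w)$ with $r=1$. Then*
$$\mathbb EF(\omega(t|Z|))\sim\begin{cases}2e^{r^2t^2/2-rb},&r<\mu,\\[2pt](2/t)\,\varphi(b/t)\,I_F,&r>\mu.\end{cases}$$
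*Here $I_F=r\Gamma(r-\mu)\mu^{\mu-r-1}$ for the first choice, and $I_F=\Gamma(1-\mu)\mu^{\mu-1}$ for the second. In all cases, including $r=\mu$,*
$$\log\mathbb EF(\omega(t|Z|))=\big(m^2/2-m\mu+o(1)\big)t^2,\qquad m=\min\{r,\mu\}.\tag{11}$$

*Proof.* Let $U\sim\mathcal N(rt^2,t^2)$. By exponential tilting, the expectation equals
$$2e^{r^2t^2/2-rb}\;\mathbb E\big[F(\omega(U))\,e^{-r(U-b)};\,U>0\big].$$
By (9), the integrand is at most $1$. If $r<\mu$, then $U\to\infty$ and $U-b\to-\infty$ in probability. The integrand then tends to $1$, again by (9).

Substituting $t|Z|=b+z$, the expectation also equals
$$\frac2t\,\varphi(b/t)\int_{-b}^\infty F(\omega(b+z))\,e^{-bz/t^2-z^2/(2t^2)}\,dz .$$
By (9), $\omega(b+z)\le\min\{e^z,1+|z|\}$, and $\omega(b+z)$ tends to the solution $w$ of $w+\log w=z$. If $r>\mu$, dominated convergence shows that the integral tends to
$$\int_0^\infty F(w)\,(1+1/w)\,w^{-\mu}e^{-\mu w}\,dw=I_F .$$
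If $r=\mu$, the first representation gives the upper bound in (11). The second, restricted to $z\in[0,1]$, gives the lower bound. ∎

The next lemma is classical (Bovier et al., 2002). We include a short proof.

**Lemma A.4 (Random energy model).** *Take $(1+o(1))d$ i.i.d. standard Gaussians $Z_j$, and let $k_n/z_d\to k>0$. If $k<1$, then $\sum_je^{k_n|Z_j|}\sim2de^{k_n^2/2}$. If $k>1$, the ranked terms $e^{k_n(|Z_j|-z_d)}$ and their sum converge jointly in law to $(\Pi_i^{-k})_{i\ge1}$ and its sum.*

*Proof.* Let $k<1$, and choose $a\in(1,2]$ with $ak^2<1$. The mean of the sum is $(2+o(1))de^{k_n^2/2}$. The von Bahr–Esseen inequality states that $\mathbb E|\sum U_j|^a\le2\sum\mathbb E|U_j|^a$ for independent centered $U_j$. It bounds the $a$-th moment of the relative error by
$$Cd^{1-a}e^{a(a-1)k_n^2/2}=d^{(a-1)(ak^2-1)+o(1)}\to0 .$$

Let $k>1$. We have $d\,\mathbb P(|Z|>z_d+x/z_d)\to e^{-x}$. So on each half-line $[-K,\infty)$, the points $z_d(|Z_j|-z_d)$ converge to the Poisson process $\{-\log\Pi_i\}$. Moreover $\varphi(z_d-x)\le\varphi(z_d)e^{z_dx}$ and $2d\varphi(z_d)\sim z_d$. Hence the remaining terms have expected sum at most $e^{-(k-1)K}/(k-1)+o(1)$. Let $K\to\infty$. ∎

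### A.2 Proof of Theorem 3.1

Work on the event of Proposition 3.3, where all its error terms have deterministic bounds. Until Step 4, we argue along an arbitrary sequence of outcomes in this event. Put
$$\gamma=\tau/t,\qquad b=\log(\gamma/\alpha^2),\qquad\kappa=\tau\sqrt n/\sigma\sim h/\sigma\asymp1 .$$
For the DLN link, $f(x)=\omega(tx)/t$. Therefore
$$\widehat w_j=\gamma\,\omega(tg_j)\ \ (j\notin S),\qquad\mathbb E\omega'(tZ)\sim\frac nd,\qquad2e^{-b}=\frac nd\cdot\frac t{\kappa\Lambda}.\tag{12}$$
By (10), $2e^{-b}/(1+2e^{-b})\le\mathbb E\omega'(tZ)\le2e^{-b}e^{t^2/2}$. Combining this with (12),
$$(1-o(1))\,t\le\kappa\Lambda\le(1+o(1))\,te^{t^2/2}.\tag{13}$$

**Step 1: the spike block and the linear phase.** By (13), $t\gtrsim\min\{1,\Lambda\}$. For $j\in S$, we have $\Delta_j=\tau(g_j-y_j)$ and $t|y_j|=\operatorname{arcsinh}(|\widehat w_j|/(2\alpha^2))=O(\log n)$. This proves (1).

If $\theta<0$, then (13) gives $t\sim\kappa\Lambda\le n^{-c}$. By (10) and (12), $\omega'(x)\sim n/d$ uniformly for $|x|\le t\log n$. Hence, uniformly in $j\notin S$,
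$$\widehat w_j=(1+o(1))\,(h\sqrt n/d)\,g_j .$$
Now (8) with $F(x)=x^r$ gives (a).

**Step 2: the scales when $\theta>0$.** By (1) and item 3 of Proposition 3.3, $\|\Delta\|_2\to0$, so $\kappa\to1$. By (13), $t^2\ge(2\theta-o(1))\log n$. In particular $b\le C\log n$.

By (10), $\omega'(x)\ge\frac12$ whenever $|\omega(x)|\ge1$. This holds for $|x|\ge1+\operatorname{arcsinh}(e^b/2)$, and hence for $|x|\ge C\log n$. So (12) gives $\mathbb P(t|Z|\ge C\log n)\le3n/d$, which forces $t^2=O(\log n)$. We conclude that
$$t^2\asymp\log n,\qquad b=(\theta+\beta-1+o(1))\log n .$$

Let $\mu'\in(0,\infty)$ be a limit point of $b/t^2$. By (10), $|\omega'-\omega/(1+\omega)|\le2e^{-b}$ on $[0,\infty)$. By (11), this error is negligible next to the expectation of $\omega/(1+\omega)$. Take logarithms in $\mathbb E\omega'(tZ)\sim n/d$, apply (11), and divide by $b$. This gives
$$\frac{\beta-1}{\theta+\beta-1}=\begin{cases}\mu'/2,&\mu'\le1,\\1-1/(2\mu'),&\mu'\ge1.\end{cases}$$
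The right side is strictly increasing in $\mu'$, and the solution is the $\mu$ of Section 3.1. Thus $b/t^2\to\mu$.

Suppose $\theta<\beta-1$, so that $\mu>1$. Lemma A.3 and (12) give $te^{t^2/2}\sim\Lambda$. It follows in turn that
$$t^2=t_\star^2+o(1),\qquad\gamma\sim\gamma_\star,\qquad b=b_\star+o(1),\qquad b^2/t^2=b_\star^2/t_\star^2+o(1).\tag{14}$$
The last relation uses $b=O(t^2)$. Note also that $t_\star^2\sim2\theta\log n$.

**Step 3: the capped and rich phases.** Item 2 of Proposition 3.3 now reads
$$B_r=\gamma^r\big[(1+o(1))\,d\,\mathbb E\,\omega(t|Z|)^r+O(\log^Cn)\big].\tag{15}$$
In the capped phase, $\theta\mu^2<\beta$. By (11), $d\,\mathbb E\,\omega(t|Z|)^r\ge n^{\beta-\theta\mu^2-o(1)}$, so the error in (15) is negligible. Lemma A.3 and (14) give (b) and (d).

In the rich phase, $\mu<1\le r$. Dividing the formulas of Lemma A.3 for the two choices of $F$ gives
$$d\,\mathbb E\,\omega(t|Z|)^r\sim n\,\mu^{-r}\,\frac{r\,\Gamma(r-\mu)}{\Gamma(1-\mu)} .$$
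By (11) and (12), $\mu^2t^2\sim2\log(d/n)$. Hence $\gamma/\mu\sim\sigma/\sqrt{2n\log(d/n)}$, and (15) gives (e).

**Step 4: the frozen phase.** Here $\mu>1$, so the exponent in (11) is strictly smaller at $r=2$ than at $r=1$. By (12) and (15), $B_2\le n^{-c}$. With (1), this gives $\|\Delta\|_2\le n^{-c}$. Item 4 of Proposition 3.3 then gives $\max_{j\notin S}|g_j-Z_j|\le n^{-c}$.

W.h.p. $\max_j|Z_j|\le\sqrt{2\log d}$. So (14) yields $t|g_j|=t_\star|Z_j|+o(1)$ uniformly in $j\notin S$. By (9),
$$\max_{j\notin S}\omega(t|g_j|)\le n^{2\sqrt{\beta\theta}-(\theta+\beta-1)+o(1)}=n^{1-(\sqrt\beta-\sqrt\theta)^2+o(1)}\to0 .$$
Therefore, uniformly in $j\notin S$,
$$|\widehat w_j|=2\alpha^2\sinh\big(t|g_j|-\omega(t|g_j|)\big)=(1+o(1))\,\alpha^2e^{t_\star|Z_j|}+O(\alpha^2).$$
The additive errors have $\ell_r$ norm $O(\alpha^2d^{1/r})$. This is negligible, because $d^{-1}\sum_{j\notin S}e^{rt_\star|Z_j|}\to\infty$.

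Apply Lemma A.4 with $k_n=rt_\star$, for which $k=r/r_c$. This gives (b) and (c). The normalized sequence $(\Pi_i^{-k})_i$ is the standard construction of $\mathrm{PD}(1/k,0)$.

**Step 5: the exponents.** Take logarithms in (a)–(e). Parts (c) and (d) give the exponents $r(2\sqrt{\beta\theta}-\nu)$ and $\beta-\theta\mu^2-r/2$. These are the tangents to $P$ at $\sqrt{\beta/\theta}$ and at $\mu$, respectively. This proves (2) for $r\ne r_c$. The case $r=r_c$ follows because $B_r^{1/r}$ is monotone in $r$ and $\zeta$ is continuous. ∎

### A.3 Proof of Corollary 4.3

We have $\|\widehat w_S\|_r=O(\sqrt s)$ and $P(1)=\frac12$. Shrink $\delta$ so that, on $[1,1+\delta]$, the bulk dominates, $r<r_c$, and $\beta-\theta r^2>1$. By Theorem 3.1 and monotonicity in $r$,
$$\log_n\|\widehat w\|_r^r\to P(r)\quad\text{uniformly on }[1,1+\delta].\tag{16}$$
Let $k(r)=\lceil n^{\beta-\theta r^2}\rceil$, and let $w_{[r]}$ denote the $k(r)$-th largest absolute entry of a vector $w$. Fix equally spaced $r_1<r_2<r_3$ in $(1,1+\delta)$, and define
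$$\mathcal R(w)=\frac{\log(w_{[r_3]}/w_{[r_2]})}{\log(w_{[r_2]}/w_{[r_1]})}.$$

**Any sequence of vectors $w$ satisfying (16) has $\mathcal R(w)\to1$.** Since $P'$ is affine and nonconstant, it suffices to show $\log_nw_{[r]}\to P'(r)$ for $r\in(1,1+\delta)$. We have $P(r)-rP'(r)=\beta-\theta r^2$, so the upper bound follows from $k(r)\,w_{[r]}^r\le\|w\|_r^r$.

For the lower bound, fix $r'\in(1,r)$ and $\varepsilon>0$. Consider the entries whose absolute value lies outside $[n^{P'(r')-\varepsilon},\,n^{P'(r')+\varepsilon}]$. By (16) at $r'\pm\eta$, they contribute at most $n^{P(r')+\theta\eta^2-\eta\varepsilon+o(1)}$ to $\|w\|_{r'}^{r'}$. This is negligible for small $\eta>0$. So at least $n^{\beta-\theta r'^2-r'\varepsilon-o(1)}$ entries lie inside the interval, which exceeds $k(r)$ for small $\varepsilon$. Now let $\varepsilon\downarrow0$ and then $r'\uparrow r$.

**Minimum-$\ell_p$ interpolators have a different ratio.** The sets $\{x\in\mathbb R^n:|\langle x,u\rangle|>z\}$ form a class of VC dimension $O(n)$. Apply the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Section 5) to the $d$ columns of $X$. W.h.p., for every such set, the number $N$ of columns in it and its mean $\bar N$ satisfy
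$$|N-\bar N|\le C\big(\sqrt{\bar N\,n\log d}+n\log d\big).$$
Since $k(r_i)\ge n^{1+c}$, it follows that $(X^\top u)_{[r_i]}\sim r_i\sqrt{2\theta\log n}$, uniformly over unit vectors $u$.

By the KKT condition, $|\widehat w_p|$ is a multiple of $|X^\top u|^{1/(p-1)}$ for some unit vector $u$. Both the multiple and the power cancel in $\mathcal R$. Hence, uniformly in $p\in(1,2]$,
$$\mathcal R(\widehat w_p)\to\frac{\log(r_3/r_2)}{\log(r_2/r_1)}<1.\tag{17}$$

**Conclusion.** Choose events of probability tending to one on which (16) and (17) hold with deterministic error bounds. Suppose the corollary fails. Then there are a subsequence, outcomes in these events, and exponents $p_n$ for which the maximum in the corollary is $o(\log n)$. The vectors $\widehat w_{p_n}$ then satisfy (16), so $\mathcal R(\widehat w_{p_n})\to1$. This contradicts (17). ∎
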